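# Resource-Aware Distributed Maximization without 2nd-Order Submodularity: What Independence from Non-Neighbors Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a team of $n$ robots can coordinate when each robot's information is independent of everything its non-neighbors collect. Xu and Tzoumas measure the failure of this independence by the *Centralization Of Information among non-Neighbors* (COIN). They prove that their *Resource-Aware distributed Greedy* (RAG) attains $\frac12(\mathrm{OPT}-\sum_i\mathrm{coin}_i)$ when the objective is 2nd-order submodular. Entropy and mutual information, which motivate COIN, need not have this property. We determine what replaces the coefficient $1/2$. It is $\Theta(1/\sqrt n)$ for linear-Gaussian sensing, $n^{-1+o(1)}$ for discrete mutual information, and $\Theta(\log n/n)$ for general monotone submodular functions. RAG attains all three rates on every directed network. No algorithm that evaluates marginal gains given neighbors' actions does better, even with unlimited communication and computation. For scalar Gaussian measurements, RAG's coefficient is $(1+o(1))\sqrt{2/n}$. For independent Gaussian targets of bounded dimension it is a constant, whatever the numbers of robots and targets.

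## I. Introduction

Many multi-robot tasks are scored by the information that the team acquires:

- *Target Tracking*: How much do the robots' measurements reveal about the states of moving targets? [7]
- *Mapping*: How much do they shrink the uncertainty of a Kalman filter over landmarks? [2]
- *Semantic Exploration*: How much do they reveal about a discrete map? [9]

Each task asks $n$ robots to solve
$$
\mathrm{OPT}\triangleq\max_{s_i\in\mathcal V_i,\ i\in[n]} f(\{s_1,\dots,s_n\}),\tag{1}
$$
where $\mathcal V_i$ is robot $i$'s action set and $f$ is monotone and submodular.

A robot with limited resources must ignore most of its teammates, and it is natural to ignore those whose information does not overlap with its own. Xu and Tzoumas [1] justify this rule. They let $\mathrm{coin}_i$ be the largest overlap between robot $i$ and all its non-neighbors together, and prove that their algorithm RAG satisfies
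$$
f(\mathcal S^{\mathrm{RAG}})\ \ge\ \tfrac12\Big[\mathrm{OPT}-\sum_i\mathrm{coin}_i\Big].\tag{2}
$$

The proof requires $f$ to be 2nd-order submodular. Covered area has this property, but information need not. If $Y_1,Y_2$ are independent fair bits, then $Y_1\oplus Y_2$ is independent of each of them and determined by the pair. So a measurement can be new to a robot's neighbors, new to its non-neighbors, and worthless to the team.

*Can this happen to almost all robots at once?* We show that it can, and that the resulting loss depends on the sensing model (Table I).

| Objective | RAG guarantees | No algorithm exceeds |
|---|---|---|
| Gaussian, scalar measurements | $(1-o(1))\sqrt{2/n}$, sharp for RAG | $(2+o(1))/\sqrt n$ |
| Gaussian, any measurements | $1/(1+3\sqrt{2n})$ | $(2+o(1))/\sqrt n$ |
| Discrete mutual information | $(1-o(1))\log_2 n/n$ | $e^{O(\sqrt{\ln n\ln\ln n})}/n$ |
| Monotone submodular | $(1-o(1))\log_2 n/n$ | $(6+o(1))\log_2 n/n$ |

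**Table I. The coefficient that replaces $1/2$ in (2).** In the second row the COIN penalty is doubled. The last column concerns algorithms that satisfy Assumption 1.

**Related Work.** The sequential greedy algorithm achieves $1/2$ for (1) [3]. When agents see only some earlier decisions, its ratio is governed by parameters of the information graph [4], [5]. Those bounds do not use the absence of overlap between non-neighbors. Corah and Michael [6] charge ignored links through pairwise overlaps, under 2nd-order submodularity. For target tracking they avoid that assumption by charging per-target channel capacities [7]. That penalty remains positive when robots measure independent components of one target.

Extending (2) to all submodular functions is listed as future work in [1]. The journal version [2] refines the bound through curvature, names entropy and mutual information among its objectives, and also considers merely submodular functions. Recent work retains 2nd-order submodularity [8] or invokes the COIN bound for information gain [9]. To our knowledge, the best COIN coefficient was unknown for every class in Table I. Our guarantees assume nothing about curvature.

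Several of our tools come from elsewhere. Theorem 1 uses the halving argument of Erdős and Szekeres [10]. Theorem 2 is a log-determinant counterpart of the entrywise-product argument by which the minranks of a graph and its complement multiply to at least $n$ (on minrank, see [11], [12]). The matroid in Lemma 4 follows the truncation idea of Balcan and Harvey [15]. The graph and polynomials in Theorem 3(ii) are those of Frankl and Wilson [13] and Alon [14]. Lubetzky and Stav [12] used such a pair of fields in index coding.

**Contributions.**

**1. Guarantees without 2nd-Order Submodularity.** We prove COIN bounds for RAG for all monotone submodular objectives (Theorem 1) and for Gaussian sensing (Theorem 2). The latter rests on a determinant inequality that holds at every noise level.

**2. Matching Limits.** We show that RAG's dependence on $n$ is optimal under Assumption 1 (Theorem 3). The match is within a constant factor for Gaussian and general objectives, and within $n^{o(1)}$ for discrete mutual information.

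**Evaluation on Gaussian Estimation.** A closed-form example shows that our scalar Gaussian bound has the correct leading constant (Section VI). It violates (2) with 15 robots.

## II. Distributed Submodular Maximization: An Information-Gathering Perspective

We state the question as Problem 1, using the following notation:

- $[n]=\{1,\dots,n\}$ is the set of robots, and $\mathcal V$ is the disjoint union of their finite action sets;
- $\mathcal N_i^-\subseteq[n]\setminus\{i\}$ is the set of in-neighbors of $i$;
- $\mathcal N_i^c\triangleq[n]\setminus(\mathcal N_i^-\cup\{i\})$ is the set of non-neighbors of $i$;
- $f(s\mid\mathcal A)\triangleq f(\mathcal A\cup\{s\})-f(\mathcal A)$;
- $\preceq$ is the positive semidefinite order, and $\otimes$ is the Kronecker product.

**Communication Network.** The network is arbitrary. It may be directed or disconnected.

**Objective Function.** Throughout, $f:2^{\mathcal V}\to\mathbb R$ is non-decreasing and submodular, with $f(\emptyset)=0$. We single out two subclasses. Both are submodular because the readings are independent given the state [16].

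**Definition 1** (Discrete Mutual Information). Each action $s$ produces a reading $Y_s$ of a state $\xi$. All these variables take finitely many values, and the readings are independent given $\xi$. The objective is $f(\mathcal S)=I(\xi;\{Y_s\}_{s\in\mathcal S})$, in bits. Joint entropy is the noiseless case.

**Definition 2** (Gaussian Objective). A *target* is a standard Gaussian vector $\xi$. Action $s$ observes $G_s\xi$ plus independent standard Gaussian noise. With $M_s\triangleq G_s^\top G_s$, twice the mutual information, in nats, is
$$
\ln\det\Big(I+\sum_{s\in\mathcal S}M_s\Big).\tag{3}
$$
A *Gaussian objective of dimension $d$* is a sum of functions (3) over any number of independent targets, each of dimension at most $d$. It is *scalar* if $\operatorname{rank}M_s\le1$ for every action and every target.

Other positive definite prior and noise covariances reduce to this form by whitening. A single target of unrestricted dimension gives the general linear-Gaussian model with independent sensor noises.

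**Definition 3** (COIN [1]).
$$
\mathrm{coin}_i\triangleq\max_{s_i\in\mathcal V_i}\ \max_{s_j\in\mathcal V_j,\ j\in\mathcal N_i^c}\ \Big[f(s_i)-f\big(s_i\mid\{s_j\}_{j\in\mathcal N_i^c}\big)\Big].
$$

**Assumption 1.** An algorithm learns about $f$ only through values $f(s\mid\mathcal A)$, where $s\in\mathcal V_i$ for some $i$, and $\mathcal A$ consists of actions of distinct in-neighbors of $i$.

This is the marginal-gain access of [1, Assumption 1]. We impose no other restriction. The robots may know the network, randomize, and share all answers with everyone.

**Problem 1** (Best COIN Coefficient). For a given class of objectives, find the largest $\alpha_n$ for which some algorithm and some constant $C$ satisfy
$$
\mathbb E f(\mathcal S)\ \ge\ \alpha_n\Big[\mathrm{OPT}-C\sum_i\mathrm{coin}_i\Big]
$$
on every instance with $n$ robots. Here $\mathcal S$ is the algorithm's output.

## III. The RAG Algorithm and Its Local Gains

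We recall RAG [1]. In each iteration, every uncommitted robot finds its action of largest marginal gain given the actions of its committed in-neighbors. It commits to that action if its gain exceeds those of all its uncommitted in-neighbors. Fixed identifiers break ties between robots.

Number the robots by the iteration in which they commit, and within an iteration in decreasing order of the pair (gain, identifier). An in-neighbor that is uncommitted at the start of robot $i$'s last iteration is then numbered after $i$.

Let $s_i$ be robot $i$'s selected action, and write $\mathcal S_X\triangleq\{s_j\}_{j\in X}$. Set
$$
A_i\triangleq\mathcal N_i^-\cap[i-1],\qquad B_i\triangleq\mathcal N_i^c\cap[i-1],
$$
$$
a_i\triangleq f(s_i\mid\mathcal S_{A_i}),\qquad c_i\triangleq f(s_i)-f(s_i\mid\mathcal S_{B_i}).
$$
Then $A_i$ and $B_i$ partition $[i-1]$, and $s_i$ maximizes $f(\cdot\mid\mathcal S_{A_i})$ over $\mathcal V_i$. By submodularity, $0\le c_i\le\mathrm{coin}_i$.

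**Lemma 1** (Reduction to Local Gains). *Suppose that, for some $C,\rho\ge0$,*
$$
\sum_i(a_i-Cc_i)\le\rho\,f(\mathcal S^{\mathrm{RAG}}).\tag{4}
$$
*Then $f(\mathcal S^{\mathrm{RAG}})\ge\frac1{1+\rho}\big[\mathrm{OPT}-C\sum_i\mathrm{coin}_i\big]$.*

*Proof.* Let $\{o_i\}$ be an optimal solution. As in [1], [3],
$$
\mathrm{OPT}\le f(\mathcal S^{\mathrm{RAG}})+\sum_if(o_i\mid\mathcal S_{A_i})\le f(\mathcal S^{\mathrm{RAG}})+\sum_ia_i,
$$
where the first step uses monotonicity and submodularity, and the second uses the greedy choice. Now apply (4) and $c_i\le\mathrm{coin}_i$. ∎

Under 2nd-order submodularity, (4) holds with $C=\rho=1$, which gives (2). We next bound $\rho$ without that assumption.

## IV. Approximation Guarantees of RAG

### A. General Submodular Objectives

**Theorem 1** (Performance for Submodular Objectives). *On every network,*
$$
f(\mathcal S^{\mathrm{RAG}})\ge\frac{\mathrm{OPT}-\sum_i\mathrm{coin}_i}{1+\rho_n},\qquad
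\rho_n\triangleq\sum_{k=1}^n\frac1{1+\lfloor\log_2k\rfloor}=(1+o(1))\frac n{\log_2n}.
$$

*Proof.* Call $X\subseteq[n]$ *one-sided* if, for each $i\in X$, the set $X\cap[i-1]$ lies inside $A_i$ or inside $B_i$.

Any set of $k\ge1$ robots contains a one-sided set of size $1+\lfloor\log_2k\rfloor$. This is clear for $k=1$. For $k\ge2$, let $i$ be its last robot. At least $\lfloor k/2\rfloor$ of the others lie in the same one of $A_i,B_i$. Apply induction to them and add $i$.

Let $w_i\triangleq\min\{a_i,\ f(s_i\mid\mathcal S_{B_i})\}$. Since $c_i\ge0$ and $f(s_i)\ge a_i$, we have $w_i\ge a_i-c_i$. For one-sided $X$, submodularity gives
$$
f(\mathcal S^{\mathrm{RAG}})\ge f(\mathcal S_X)=\sum_{i\in X}f(s_i\mid\mathcal S_{X\cap[i-1]})\ge\sum_{i\in X}w_i .
$$
Choose $X$ among the $k$ robots with the largest $w_i$. It follows that the $k$-th largest $w_i$ is at most $f(\mathcal S^{\mathrm{RAG}})/(1+\lfloor\log_2k\rfloor)$. Summing over $k$ gives (4) with $C=1$ and $\rho=\rho_n$. ∎

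### B. Gaussian Objectives

**Theorem 2** (Performance for Gaussian Objectives). *Let $f$ be a Gaussian objective of dimension $d$, and let $D\triangleq\min\{d,\sqrt{2n}\}$. On every network,*
$$
f(\mathcal S^{\mathrm{RAG}})\ge\frac1{1+3D}\Big[\mathrm{OPT}-2\sum_i\mathrm{coin}_i\Big].\tag{5}
$$
*If $f$ is scalar, then*
$$
f(\mathcal S^{\mathrm{RAG}})\ge\min\Big\{\frac13,\frac2{D+3}\Big\}\Big[\mathrm{OPT}-\sum_i\mathrm{coin}_i\Big].\tag{6}
$$

The proof lifts the measurements to $\mathbb R^d\otimes\mathbb R^d$. There, a robot's neighbors can be charged to one factor and its non-neighbors to the other (Lemma 2). We then bound how much the lift inflates the objective (Lemma 3).

We prove (4) without using the greedy choice. Both sides of (4) add over targets, so it suffices to treat one target. Write
$$
M_i\triangleq M_{s_i}=\sum_k\sigma_{ik}\Pi_{ik},\qquad\Pi_{ik}\triangleq v_{ik}v_{ik}^\top,\qquad M\triangleq\sum_iM_i,
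$$
where $(v_{ik})_k$ is an orthonormal basis and $\sigma_{i1}\ge\sigma_{i2}\ge\dots\ge0$. Define
$$
P_{ik}\triangleq I+\sum_{j\in A_i}M_j+\sum_{k'<k}\sigma_{ik'}\Pi_{ik'},\qquad
Q_{ik}\triangleq I+\sum_{j\in B_i}M_j+\sum_{k'<k}\sigma_{ik'}\Pi_{ik'}.
$$
The numbers $x_{ik}\triangleq v_{ik}^\top P_{ik}^{-1}v_{ik}$ and $y_{ik}\triangleq v_{ik}^\top Q_{ik}^{-1}v_{ik}$ lie in $(0,1]$. Put
$$
a_{ik}\triangleq\ln(1+\sigma_{ik}x_{ik}),\qquad c_{ik}\triangleq\ln\frac{1+\sigma_{ik}}{1+\sigma_{ik}y_{ik}}\ge0 .
$$
The matrix determinant lemma gives $\sum_ka_{ik}=a_i$ and $\sum_kc_{ik}=c_i$.

For nonempty index sets $K,L$ with $\max L\le\min K$, define the *lift*
$$
W_{K,L}\triangleq\sum_{i}\ \sum_{k\in K}\sum_{l\in L}\sigma_{ik}\,\Pi_{ik}\otimes\Pi_{il}.
$$
In every term, $\sigma_{ik}\le\sigma_{il}$.

**Lemma 2** (Gains Add Up after Lifting).
$$
\ln\det(I+W_{K,L})\ \ge\ \sum_i\sum_{k\in K}\sum_{l\in L}(a_{ik}-c_{il}).
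$$

*Proof.* Add the rank-one terms in lexicographic order of $(i,k,l)$. Let $W'$ be the sum of the terms before $(i,k,l)$. They fall into four groups:

- The terms of a robot $j\in A_i$ sum to at most $M_j\otimes I$.
- The terms of a robot $j\in B_i$ sum to at most $I\otimes M_j$, because $\sigma_{jk'}\le\sigma_{jl'}$ for $k'\in K$ and $l'\in L$.
- The terms $(i,k',l')$ with $k'<k$ sum to at most $\big(\sum_{k'<k}\sigma_{ik'}\Pi_{ik'}\big)\otimes I$.
- The terms $(i,k,l')$ with $l'<l$ sum to at most $I\otimes\sum_{l'<l}\sigma_{il'}\Pi_{il'}$.

Therefore
$$
I+W'\preceq I+(P_{ik}-I)\otimes I+I\otimes(Q_{il}-I)\preceq P_{ik}\otimes Q_{il}.
$$
Inversion reverses this order. So the term $(i,k,l)$ raises the log-determinant by at least
$$
\ln(1+\sigma_{ik}x_{ik}y_{il})\ \ge\ a_{ik}-\ln\frac{1+\sigma_{ik}}{1+\sigma_{ik}y_{il}}\ \ge\ a_{ik}-c_{il}.
$$
The first inequality follows from
$$
(1+\sigma)(1+\sigma xy)-(1+\sigma x)(1+\sigma y)=\sigma(1-x)(1-y)\ge0 .
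$$
The second holds because $(1+\sigma)/(1+\sigma y)$ is non-decreasing in $\sigma$ when $y\le1$. ∎

For $Z\succeq0$ with eigenvalues $\lambda_j$, let $\Phi_t(Z)\triangleq\sum_j\min\{\lambda_j,t\}$. Integrating one eigenvalue at a time gives
$$
\ln\det(I+Z)=\int_0^\infty\frac{\Phi_t(Z)}{(1+t)^2}\,dt.\tag{7}
$$

Fix $t>0$. Let $E$ be the orthogonal projection onto the eigenspaces of $M$ with eigenvalues above $t$, and let $r\triangleq\operatorname{rank}E\le d$. Set
$$
\epsilon_{ik}\triangleq\|(I-E)v_{ik}\|^2,\qquad\tau_K\triangleq\sum_i\sum_{k\in K}\sigma_{ik}\epsilon_{ik},\qquad\tau\triangleq\sum_{i,k}\sigma_{ik}\epsilon_{ik}.
$$
Then $\tau=\operatorname{tr}((I-E)M)$, so $\Phi_t(M)=tr+\tau$.

**Lemma 3** (Size of the Lift).
$$
\Phi_t(W_{K,L})\le t\min\{r^2,\ n|K||L|\}+|L|\,\tau_K+|K|\,\tau_L .
$$
*If $K=L=\{1\}$, then $r^2$ may be replaced by $r(r+1)/2$.*

*Proof.* Write $W=W_{K,L}$. Its rank is at most $n|K||L|$, so $\Phi_t(W)\le tn|K||L|$.

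Capping the eigenvalues of $W$ at $t$ gives a matrix of trace $\Phi_t(W)$ that is at most $tI$ and at most $W$. Hence, for every orthogonal projection $F$,
$$
\Phi_t(W)\le t\operatorname{rank}F+\operatorname{tr}((I-F)W).
$$
Take $F=E\otimes E$, which has rank $r^2$. The term $(i,k,l)$ contributes to the last trace
$$
\sigma_{ik}\big[1-(1-\epsilon_{ik})(1-\epsilon_{il})\big]\le\sigma_{ik}\epsilon_{ik}+\sigma_{il}\epsilon_{il}.
$$
Summing proves the first claim.

If $K=L=\{1\}$, let $F$ project onto the symmetric tensors in the range of $E\otimes E$. This space has dimension $r(r+1)/2$. Since $F(v\otimes v)=Ev\otimes Ev$, the trace is unchanged. ∎

*Proof of Theorem 2.* Suppose first that $f$ is scalar, so that $a_i=a_{i1}$ and $c_i=c_{i1}$. Let $W=W_{\{1\},\{1\}}$. We have
$$
\min\{r(r+1)/2,\ n\}\le r(D+1)/2 .
$$
Indeed, either $r\le D$, or else $r>D=\sqrt{2n}$ and $n\le rD/2$.

Lemma 3 therefore gives $\Phi_t(W)\le\rho\,\Phi_t(M)$ for all $t$, with $\rho=\max\{2,(D+1)/2\}$. By Lemma 2 and (7),
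$$
\sum_i(a_i-c_i)\le\ln\det(I+W)\le\rho\ln\det(I+M).
$$
Lemma 1 yields (6).

For general measurements, use the index blocks
$$
L_j=\{2^j,\dots,2^{j+1}-1\},\qquad K_j=\{2^{j+1}-1,\dots,2^{j+2}-2\},\qquad j\ge0 .
$$
Pad the matrices with zero rows and columns so that finitely many of the $K_j$ partition the indices. This changes none of $a_i$, $c_i$, $r$, $\tau$, or $\ln\det(I+M)$. The sets $L_j$ are disjoint, and $|K_j|=2|L_j|=2^{j+1}$. With $W_j\triangleq W_{K_j,L_j}$, Lemma 2 gives
$$
\sum_i(a_i-2c_i)\le\sum_j2^{-j}\ln\det(I+W_j).\tag{8}
$$
Lemma 3 gives
$$
\sum_j2^{-j}\Phi_t(W_j)\le t\sum_{j\ge0}\min\{2^{-j}r^2,\ 2^{j+1}n\}+3\tau .\tag{9}
$$

The sum on the right of (9) is at most $2r^2\le3dr$. It is also at most $3\sqrt{2n}\,r$. To see this for $r>0$, extend the sum to all $j\in\mathbb Z$. It becomes two geometric series with total $\sqrt{2n}\,r\,(2\eta+1/\eta)$ for some $\eta\in(\frac12,1]$, and $2\eta+1/\eta\le3$ on that interval.

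Since $D\ge1$, the right side of (9) is at most $3D\,\Phi_t(M)$. By (7) and (8), inequality (4) holds with $C=2$ and $\rho=3D$. Lemma 1 yields (5). ∎

**Remark 1** (Multi-Target Tracking). For targets of bounded dimension, the coefficient is a constant independent of the numbers of robots and targets. For example, suppose each action takes at most one linearized range measurement of each of many independent targets in $\mathbb R^3$. Then RAG attains $\frac13[\mathrm{OPT}-\sum_i\mathrm{coin}_i]$.

## V. Limits of Coordination through Local Marginal Gains

We show that no other algorithm escapes the losses in Theorems 1 and 2.

**Theorem 3** (Limits for Every Algorithm). *Fix $n\ge3$ and a possibly randomized algorithm that satisfies Assumption 1. Let $\mathcal S$ be its output. Each of the following instances exists, with an undirected network and $n$ actions per robot.*

*(i) A matroid rank objective with all $\mathrm{coin}_i=0$ and*
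$$
\mathbb Ef(\mathcal S)\le\frac{3\lceil2\log_2n\rceil+1}{n}\,\mathrm{OPT}.
$$

*(ii) A discrete mutual information objective with binary readings, all $\mathrm{coin}_i=0$, and*
$$
\mathbb Ef(\mathcal S)\le\frac{e^{O(\sqrt{\ln n\ln\ln n})}}{n}\,\mathrm{OPT}.
$$

*(iii) For every $\varepsilon>0$, a scalar Gaussian objective with $\sum_i\mathrm{coin}_i\le\varepsilon\,\mathrm{OPT}$ and*
$$
\mathbb Ef(\mathcal S)\le\Big(\frac{2\lceil\sqrt n\rceil+1}{n}+\varepsilon\Big)\mathrm{OPT}.
$$

*In all three, $\mathrm{OPT}>0$. Hence the last column of Table I holds for every constant $C$ in Problem 1.*

The three proofs hide the good actions in the same way. One of each robot's $n$ actions is *private*, and the others are *shared*. We arrange that no answer allowed by Assumption 1 depends on which actions are private.

Choose the private actions uniformly at random. The output is then independent of this choice, so each robot selects its private action with probability $1/n$. Consequently, for some fixed choice,
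$$
\mathbb E[\text{number of private actions in }\mathcal S]\le1.\tag{10}
$$

### A. General Submodular Objectives

**Lemma 4** (A Matroid of Logarithmic Rank). *Let $n\ge3$ and $\ell\triangleq\lceil2\log_2n\rceil$. There are an undirected graph on $[n]$ and a matroid rank function $g$ on $[n]$ such that $g([n])\le3\ell$ and*
$$
g(i\mid\mathcal N_i^-)=g(i\mid\mathcal N_i^c)=1\qquad\text{for all }i .
$$

*Proof.* **The graph.** Include each edge independently with probability $1/2$. Call a pair $(X,X')$ of disjoint $\ell$-sets *bad* if each vertex of $X$ is adjacent to all or none of $X'$. The expected number of bad pairs is at most
$$
\Big(\frac{n^\ell}{\ell!}\Big)^2\,2^{\ell(1-\ell)}\le\frac{2^\ell}{(\ell!)^2}<1 .
$$
Fix a graph with no bad pair.

Give the label $(i,+)$ to the set $\mathcal N_i^-$ and the label $(i,-)$ to the set $\mathcal N_i^c$. For a set $J$ of labels, let $\Gamma_J$ be the intersection of the labeled sets, with $\Gamma_\emptyset=[n]$.

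If $|J|\ge\ell$, then $|\Gamma_J|<\ell$. Indeed, if $J$ contains both labels of one vertex, then $\Gamma_J=\emptyset$. Otherwise $J$ names at least $\ell$ vertices outside $\Gamma_J$, each adjacent to all or none of $\Gamma_J$.

**The function.** Define
$$
\varphi_J(X)\triangleq3\ell-|J|+|X\setminus\Gamma_J|,\qquad g(X)\triangleq\min\Big\{|X|,\ \min_{|J|\le\ell}\varphi_J(X)\Big\}.
$$
The function $g$ is integer-valued and non-decreasing, and $0\le g(X)\le\min\{|X|,3\ell\}$. The bound on $|\Gamma_J|$ gives
$$
\varphi_J(X)>|X|\qquad\text{whenever }\ell\le|J|\le2\ell.\tag{11}
$$
In particular, $g\le\varphi_J$ for all $|J|\le2\ell$.

**Submodularity.** Suppose $g(X)=\varphi_J(X)$ and $g(X')=\varphi_{J'}(X')$, with $|J|,|J'|\le\ell$. We have $\Gamma_{J\cap J'}\supseteq\Gamma_J\cup\Gamma_{J'}$ and $\Gamma_{J\cup J'}=\Gamma_J\cap\Gamma_{J'}$. Counting each vertex separately gives
$$
|X\setminus\Gamma_J|+|X'\setminus\Gamma_{J'}|\ge|(X\cup X')\setminus\Gamma_{J\cap J'}|+|(X\cap X')\setminus\Gamma_{J\cup J'}|.
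$$
Since $|J|+|J'|=|J\cap J'|+|J\cup J'|$ and $|J\cup J'|\le2\ell$,
$$
g(X)+g(X')\ge\varphi_{J\cap J'}(X\cup X')+\varphi_{J\cup J'}(X\cap X')\ge g(X\cup X')+g(X\cap X').
$$
If instead $g(X)=|X|$ and $g(X')=\varphi_{J'}(X')$, use
$$
|X|+\varphi_{J'}(X')\ge|X\cap X'|+\varphi_{J'}(X\cup X').
$$
If both values are cardinalities, the inequality is immediate. Thus $g$ is a matroid rank function.

**The marginal gains.** Let $\lambda$ be one of the labels $(i,\pm)$, and let $X$ be its set, so $i\notin X$. We show that $g(X)\le g(X\cup\{i\})-1$.

This is clear if $g(X\cup\{i\})=|X|+1$. Otherwise $g(X\cup\{i\})=\varphi_J(X\cup\{i\})$ for some $J$, and $|J|<\ell$ by (11). There are two cases:

- If $i\notin\Gamma_J$, then $\varphi_J(X)=\varphi_J(X\cup\{i\})-1$.
- If $i\in\Gamma_J$, then $\lambda\notin J$. Also $X\setminus\Gamma_{J\cup\{\lambda\}}=X\setminus\Gamma_J$. Hence $\varphi_{J\cup\{\lambda\}}(X)=\varphi_J(X\cup\{i\})-1$.

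In both cases the claim follows. ∎

*Proof of Theorem 3(i).* On the graph of Lemma 4, let
$$
f(\mathcal A)=|\{\text{private actions in }\mathcal A\}|+g(\{i:\mathcal A\text{ contains a shared action of }i\}).
$$
This is a matroid rank function, obtained from $g$ by adding parallel copies and coloops.

By Lemma 4 and submodularity, every action has marginal gain $1$ given any actions of its robot's neighbors. The same holds given any actions of its robot's non-neighbors. So every allowed answer is $1$, and $\mathrm{coin}_i=0$. The private actions give $\mathrm{OPT}=n$, while (10) gives $\mathbb Ef(\mathcal S)\le3\ell+1$. ∎

**Remark 2** (The Value of Zero COIN). RAG always attains $\mathrm{OPT}/n$, since a best single action is selected in its first iteration. By Theorems 1 and 3(i), zero COIN improves on this by a factor of only $\Theta(\log n)$ in the worst case.

### B. Discrete Mutual Information

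*Proof of Theorem 3(ii).* **The network.** Let $p$ be the least odd prime with $p^{2p^2}\ge n$, and let $q$ be the next prime. By Bertrand's postulate, $q<2p$ and $p=O(\sqrt{\ln n/\ln\ln n})$. With $k=(pq)^2$,
$$
\binom k{pq-1}\ge(pq)^{pq-1}\ge p^{2p^2}\ge n .
$$
So we can give the robots distinct vectors $z_i\in\{0,1\}^k$, each with $pq-1$ ones.

Link $i\ne j$ when $p$ divides $1+z_i^\top z_j$. This integer lies in $[1,pq-1]$, so for neighbors it is not divisible by $q$.

**The state.** For $r\in\{p,q\}$, let $U_r$ be a uniformly random polynomial over $\mathbb F_r$ in $k$ variables, of degree at most $r-1$. Take $U_p$ and $U_q$ independent, and set $U=(U_p,U_q)$. Counting monomials,
$$
H(U)\le2(k+1)^{q-1}\log_2q=e^{O(\sqrt{\ln n\ln\ln n})}.
$$

Over $\mathbb F_r$, the polynomial $\psi_{i,r}(z)=1-(1+z_i^\top z)^{r-1}$ equals $1$ at $z_i$. By Fermat's little theorem, $\psi_{i,p}$ vanishes at the points of $i$'s non-neighbors, and $\psi_{i,q}$ vanishes at the points of $i$'s neighbors. Adding a scalar multiple of $\psi_{i,r}$ preserves the distribution of $U_r$. Hence:

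(a) $U_p(z_i)$ is uniform given $U_q$ and $\{U_p(z_j)\}_{j\in\mathcal N_i^c}$;

(b) $U_q(z_i)$ is uniform given $U_p$ and $\{U_q(z_j)\}_{j\in\mathcal N_i^-}$.

The state $\xi$ consists of $U$ and one independent copy of $U$ per robot.

**The readings.** Let $\chi_r:\mathbb F_r\to\{-1,0,1\}$ be the Legendre symbol. It has mean zero and vanishes only at $0$. A shared action $s$ of robot $i$ returns $Y_s\in\{-1,1\}$ with
$$
\mathbb E[Y_s\mid\xi]=\chi_p(U_p(z_i))\,\chi_q(U_q(z_i)).
$$
The private action does the same with robot $i$'s own copy of $U$. All readings are drawn independently given $\xi$.

Given $\xi$, a reading is deterministic if both symbols are nonzero, and a fair bit otherwise. Thus $H(Y_s\mid\xi)=1-\beta$, where $\beta=(1-\frac1p)(1-\frac1q)>\frac12$.

By (a), a shared reading is a fair bit given any readings of the robot's non-neighbors. By (b), it is a fair bit given any readings of its neighbors. Private readings have both properties too. For such sets $\mathcal A$ of actions, including $\mathcal A=\emptyset$,
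$$
f(s\mid\mathcal A)=H(Y_s\mid Y_{\mathcal A})-H(Y_s\mid\xi)=\beta .
$$
So every allowed answer is $\beta$, and $\mathrm{coin}_i=0$.

The private actions give $\mathrm{OPT}=\beta n$. All shared readings together carry at most $H(U)$ bits about $\xi$. By (10), $\mathbb Ef(\mathcal S)\le H(U)+\beta$. ∎

**Remark 3** (Joint Entropy). RAG suffers the same loss when $f$ is joint entropy, with only two actions per robot. One action reads an independent fair bit. The other reads $U_p(z_i)+U_q(z_i)\bmod p$, where $U_q(z_i)$ is viewed in $\{0,\dots,q-1\}$.

By (a), $\mathrm{coin}_i=0$. By (b) and $q<2p$, the second reading has at least $\log_2(q/2)>1$ bits of entropy given the neighbors' readings. So RAG always selects it and collects at most $H(U)=n^{o(1)}$ bits, while $\mathrm{OPT}\ge n$.

### C. Gaussian Objectives

Say that an action $s$ *measures* the vector $h$ if $M_s=hh^\top$. Suppose that $u\ne0$ is orthogonal to every vector measured in $\mathcal A$. Then
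$$
f(s\mid\mathcal A)\ge\ln\big(1+(u^\top h)^2/\|u\|^2\big),\tag{12}
$$
with strict inequality unless $h$ is parallel to $u$.

Indeed, let $P=I+\sum_{s'\in\mathcal A}M_{s'}$. Then $f(s\mid\mathcal A)=\ln(1+h^\top P^{-1}h)$ and $Pu=u$. Cauchy–Schwarz gives $(u^\top h)^2\le(u^\top Pu)(h^\top P^{-1}h)$, with equality only if $h$ is parallel to $Pu$.

*Proof of Theorem 3(iii).* Let $k=\lceil\sqrt n\rceil$. Place the robots in distinct cells $(a,b)$ of a $k\times k$ grid, and link robots in the same row $a$. Take orthonormal vectors $e_a,e'_b,e''_{ab}$ in one target space, and let $\sigma>0$. The shared actions of robot $(a,b)$ measure $\sqrt\sigma(e_a+e'_b)$. Its private action measures $\sqrt\sigma(e_a+e''_{ab})$.

Vectors of distinct robots in one row have squared norms $2\sigma$ and inner products $\sigma$, whether private or shared. The value (3) depends only on the Gram matrix. Hence the allowed answers do not depend on which actions are private.

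Applying (12) with $u=e_a$ gives $\mathrm{coin}_i\le\ln\frac{1+2\sigma}{1+\sigma}\le\ln2$. Applying it with $u=e''_{ab}$ gives $\mathrm{OPT}\ge n\ln(1+\sigma)$.

If $\mathcal S$ has $m$ private actions, then $\sum_{s\in\mathcal S}M_s$ has rank at most $2k+m$ and trace $2n\sigma$. By (10),
$$
\mathbb Ef(\mathcal S)\le(2k+1)\ln(1+2n\sigma).
$$
Both claims follow for large $\sigma$. ∎

## VI. Evaluation in Gaussian Estimation

We evaluate RAG analytically on Gaussian instances whose COIN is exactly zero.

### A. RAG vs. Its Guarantee

**Scenario.** Let $k\ge3$ and $n\le\binom k2$. There is one common target in $\mathbb R^k$, and each robot has its own one-dimensional target. Assign the robots distinct pairs $\{a,b\}\subset[k]$, and link two robots when their pairs intersect. Robot $\{a,b\}$ has two actions. It measures $\sqrt\sigma(e_a+e_b)$ on the common target, or it measures its own target with $M_s=4\sigma/k$.

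**Proposition 1** (Sharpness of (6)). *In this scenario every $\mathrm{coin}_i$ is zero, and*
$$
\limsup_{\sigma\to\infty}\ f(\mathcal S^{\mathrm{RAG}})/\mathrm{OPT}\le k/n .
$$

*Proof.* No non-neighbor of robot $i$ measures a coordinate that $i$ can measure, so $\mathrm{coin}_i=0$.

For robot $\{a,b\}$, let $u\in\mathbb R^k$ equal $+1$ at $a$ and $b$, and $-1$ elsewhere. Each neighbor's pair contains exactly one of $a,b$, so its vector is orthogonal to $u$. By the strict form of (12), the common action always has local gain above $\ln(1+4\sigma/k)$. So RAG selects it for every robot.

Thus $f(\mathcal S^{\mathrm{RAG}})\le k\ln(1+2n\sigma)$. The robots' own targets give $\mathrm{OPT}\ge n\ln(1+4\sigma/k)$. ∎

**Results.** The least admissible $k$ gives $k/n=(1+o(1))\sqrt{2/n}$, which matches (6). Taking $k=d$ and $n=\binom d2$ gives $2/(d-1)$, so (6) is also asymptotically sharp in $d$. For $k=6$ and $n=15$ the limit is at most $2/5$, so (2) fails for large $\sigma$.

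When $n=\binom k2$, the selected matrices sum to $\sigma[(k-2)I+\mathbf 1\mathbf 1^\top]$. Hence
$$
\frac{f(\mathcal S^{\mathrm{RAG}})}{\mathrm{OPT}}\le\frac{\ln(1+(2k-2)\sigma)+(k-1)\ln(1+(k-2)\sigma)}{n\ln(1+4\sigma/k)}.\tag{13}
$$

| Robots | Guarantee (6) | Bound (13), $\sigma\to\infty$ | Bound (13), $\sigma=10^3$ |
|---|---|---|---|
| 45 | 0.160 | 0.222 | 0.336 |
| 190 | 0.089 | 0.105 | 0.195 |
| 1225 | 0.038 | 0.041 | 0.100 |

**Table II. Lower and upper bounds on RAG's ratio at zero COIN,** rounded to three decimals.

### B. Bounded Signal-to-Noise Ratio

The loss persists when the sensors are weak.

**Proposition 2** (Weak Sensors). *For infinitely many $n$, there is a scalar Gaussian instance with every $\|M_s\|\le1$, every $\mathrm{coin}_i=0$, and $f(\mathcal S^{\mathrm{RAG}})=O(\log n/\sqrt n)\,\mathrm{OPT}$.*

*Proof.* We use two results on equiangular lines. For $k=3\cdot2^{2j-1}-1$ with $j\ge2$, de Caen [17] constructs $n=\frac29(k+1)^2$ unit vectors $w_i\in\mathbb R^k$ whose pairwise inner products are $\pm\gamma$, for some $0<\gamma<1$. By Neumann's theorem [18], $1/\gamma$ is an odd integer whenever $n>2k$. Thus $\gamma\le1/3$.

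Link $i$ and $j$ when $w_i^\top w_j=+\gamma$. Define the unit vectors
$$
h_i=\frac{(w_i,\sqrt\gamma)}{\sqrt{1+\gamma}},\qquad u_i=\frac{(w_i,-\sqrt\gamma)}{\sqrt{1+\gamma}} .
$$
Robot $i$ measures either $h_i$ on a common target, or its own one-dimensional target with $M_s=1/5$.

For non-neighbors, $h_i\perp h_j$, so $\mathrm{coin}_i=0$. For neighbors, $u_i\perp h_j$. Moreover, $u_i^\top h_i=\frac{1-\gamma}{1+\gamma}\ge\frac12$. By (12), measuring $h_i$ always has local gain at least $\ln(5/4)$, so RAG selects it.

Hence $f(\mathcal S^{\mathrm{RAG}})\le(k+1)\ln(1+n)$, while $\mathrm{OPT}\ge n\ln(6/5)$. ∎

## VII. Conclusion

**Summary.** Independence from non-neighbors does not by itself make it safe to ignore them. The best COIN coefficient is $\Theta(1/\sqrt n)$ for Gaussian sensing, $n^{-1+o(1)}$ for discrete mutual information, and $\Theta(\log n/n)$ for monotone submodular objectives. RAG attains these rates unchanged. It keeps a constant coefficient for independent Gaussian targets of bounded dimension.

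**Future Work.** Three questions remain open. First, for discrete mutual information the exponent is settled, but a gap remains between the factors $\log n$ and $e^{O(\sqrt{\ln n\ln\ln n})}$. Second, we do not know whether the factor $2$ on the penalty in (5) is necessary. Third, Theorem 3 concerns the marginal-gain access of Assumption 1, and robots that can evaluate $f$ on other sets may do better.
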